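# Loss-Acyclic Knowledge and Action Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

A Knowledge and Action Base (KAB) couples a *DL-Lite* ontology with actions that rewrite its ABox, introduce objects as function terms, and equate objects. Verification of the first-order $\mu$-calculus $\mu\mathcal L_A$ is known to be decidable for weakly acyclic KABs, whose runs involve boundedly many objects. We extend this result to *loss-acyclic* KABs, which may create objects forever and whose states may grow exponentially along a run. Recursive creation must be time-stamped. Stamped objects may not be recursively paired, passed as parameters, or equated other than by congruence, and no recursion may join on such an object and then discard it. The class is syntactic and strictly contains the weakly acyclic KABs. Its verification problem is decidable and TOWER-complete, and dropping any one of its conditions leads to undecidability. We also prove that verification of weakly acyclic KABs is 3EXPTIME-complete. The EXPTIME bound stated for them in the literature holds when the arity and nesting of function terms are bounded.

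## 1. Introduction

Processes that manipulate data are hard to verify because they can keep producing new objects, which makes their state space infinite. Bagheri Hariri, Calvanese, Montali, De Giacomo, De Masellis, and Felli (2013a) studied this problem for *Knowledge and Action Bases* (KABs). Here the data form a description logic knowledge base, new objects are function terms, and different terms may turn out to denote the same object. They showed that verification of $\mu\mathcal L_A$, a $\mu$-calculus with quantification across states, is undecidable in general. Their main result (Theorem 7 there) is that it becomes decidable for *weakly acyclic* KABs.

Later work relaxed weak acyclicity to a semantic bound on the number of objects in a run (Calvanese, Kharlamov, Montali, Santoso, & Zheleznyakov, 2013). For related models, a bound on the number of objects in a state suffices (Calvanese, De Giacomo, Montali, & Patrizi, 2018). Neither condition admits a system that keeps a growing log, or one that repeatedly derives a new version of every item it stores.

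In this paper we show that full $\mu\mathcal L_A$ can be verified without either bound. Weak acyclicity forbids recursion through effects that *create* values. We allow such recursion when the new terms carry a time stamp. In exchange, we forbid recursion through effects that *lose* stamped values, that is, effects that join on such a value and omit it from the fact they produce. We also require that stamped objects are not recursively paired, not used as action parameters, and not equated except by congruence. We call the resulting KABs *loss-acyclic*. The preconditions of actions and the property to be verified remain unrestricted, and so do equalities among unstamped objects.

Our results are as follows.

- Verification of $\mu\mathcal L_A$ over loss-acyclic KABs is decidable and TOWER-complete (Theorem 3). The class contains every weakly acyclic KAB. It also contains KABs whose states include hypercubes of all dimensions, and so have neither bounded size nor bounded treewidth.
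- If any one of the defining conditions is dropped, reachability is undecidable (Theorem 2).
- Decidability survives when the two conditions on term creation are replaced by a semantic bound, which need not be known in advance. This version covers all run-bounded KABs in the semantics of Bagheri Hariri et al. (2013a) (Theorem 13).
- Verification of weakly acyclic KABs is 3EXPTIME-complete (Theorem 14). The original theorem states an EXPTIME bound in the size of the KAB. That bound is correct, and tight, when two parameters that its proof treats as constants are indeed constant. It fails in general.

Sections 2 and 3 recall the framework. Section 4 defines loss-acyclicity, and Section 5 shows that each of its conditions is needed. Section 6 proves the main theorem, and Section 7 treats the weakly acyclic case. We discuss related work in Section 8 and conclude in Section 9.

## 2. Knowledge Base Formalism

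We use the logic *DL-Lite*$_{\rm NU}$ of Bagheri Hariri et al. (2013a). A *role* $R$ is a role name $P$ or its inverse $P^-$, and $P^-(s,s')$ stands for $P(s',s)$. A *basic concept* is a concept name $N$ or an expression $\exists R$. A TBox $T$ is a finite set of inclusion and disjointness assertions between basic concepts or between roles, and of functionality assertions $(\mathsf{funct}\ R)$. Functional roles may not be specialized.

An ABox $A$ is a finite set of assertions $N(s)$, $P(s,s')$ and $s=s'$ over ground terms. The set of terms that are arguments of these assertions is $\mathrm{adom}(A)$. There is no unique name assumption, and equality is a congruence for the function symbols.

Queries are *ECQs*. These are first-order formulas built from atoms $[q]$ and $[x=y]$, where $q$ is a union of conjunctive queries (UCQ) whose free variables occur in every disjunct. Atoms are evaluated by logical implication from $(T,A)$, and quantifiers range over $\mathrm{adom}(A)$.

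Let $\approx_A$ be the least congruence on ground terms that contains the equalities of $A$ and is *closed under functionality*. The latter means that if $(\mathsf{funct}\ R)\in T$, $R(s_1,s_2),R(s_1',s_2')\in A$, and $s_1\approx_A s_1'$, then $s_2\approx_A s_2'$. Let $\mathrm{db}(A)$ be the structure with domain $\mathrm{adom}(A)/{\approx_A}$ whose relations are given by the assertions of $A$.

We rely on the following known result (Calvanese, De Giacomo, Lembo, Lenzerini, & Rosati, 2007a, 2007b; Poggi et al., 2008; Artale, Calvanese, Kontchakov, & Zakharyaschev, 2009). We state it in the form used by Bagheri Hariri et al. (2013a).

**Theorem 1** *From $T$ and an ECQ $Q$ one can compute, in exponential time, a first-order sentence $\mathrm{cons}_T$ and a formula $\mathrm{rew}_T(Q)$, obtained by replacing each UCQ of $Q$ with a UCQ, such that the following holds for every $A$. The knowledge base $(T,A)$ is consistent iff $\mathrm{db}(A)\models \mathrm{cons}_T$. In that case $(T,A)\models s=s'$ iff $s\approx_A s'$, and a tuple over $\mathrm{adom}(A)$ is an answer to $Q$ iff its classes satisfy $\mathrm{rew}_T(Q)$ in $\mathrm{db}(A)$.*

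## 3. Knowledge and Action Bases

### 3.1 Actions and Process

A KAB $\mathcal K=(T,A_0,\Gamma,\Pi)$ has a TBox $T$, an initial ABox $A_0$ consistent with $T$, a finite set $\Gamma$ of actions, and a process $\Pi$. Constants used in actions, queries and formulas belong to $\mathrm{adom}(A_0)$. An action $\gamma$ has a list of parameters and a finite set of *effects*

$$[q^+]\wedge Q^-\rightsquigarrow H .$$

Here $q^+$ is a UCQ and $Q^-$ is an ECQ. The free variables of $q^+$ include those of $Q^-$ and the parameters that the effect uses. The *head* $H$ is a set of ABox assertions. Its terms are constants, free variables of $q^+$, and function symbols applied to these. To *copy* $X$ means to have the effect $[X(\vec x)]\rightsquigarrow\{X(\vec x)\}$.

The process is a finite set of pairs $Q\mapsto\gamma$, where the free variables of the ECQ $Q$ are the parameters of $\gamma$.

### 3.2 Transition System

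Given values $\theta$ for the parameters, the ABox $\mathrm{DO}(T,A,\gamma\theta)$ has two parts:

- all $H\sigma$, where $\sigma$ agrees with $\theta$ and is an answer over $(T,A)$ to the condition of an effect of $\gamma$ with head $H$;
- all equalities between terms of $\mathrm{adom}(A)$ that $(T,A)$ implies.

This ABox is a *successor* of $A$ if it is consistent with $T$ and $\theta$ is an answer to $Q$ for some $Q\mapsto\gamma$ in $\Pi$. The *states* of $\mathcal K$ are the ABoxes reachable from $A_0$. The second part includes the equalities $s=s$, so both $\mathrm{adom}(A)$ and $\approx_A$ can only grow along a run.

### 3.3 Verification Formalism

The formulas of $\mu\mathcal L_A$ are

$$\Phi ::= Q\mid\neg\Phi\mid\Phi\wedge\Phi\mid\exists x.\Phi\mid\langle-\rangle\Phi\mid Z\mid\mu Z.\Phi ,$$

where $Q$ is an ECQ and $Z$ occurs only positively in the body of $\mu Z$. We use the usual abbreviations. A formula denotes a set of states, relative to a valuation $v$ of individual variables by terms and a valuation $V$ of predicate variables by sets of states.

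The formula $\exists x.\Phi$ holds in $A$ if $\Phi$ holds in $A$ under $v[x/s]$ for some $s\in\mathrm{adom}(A)$. The formula $\langle-\rangle\Phi$ holds in $A$ if $\Phi$ holds under $v$ in some successor of $A$. The formula $\mu Z.\Phi$ denotes the least fixpoint of $\Phi$ as an operator on sets of states, with $v$ fixed. *Verification* is the problem of deciding, given $\mathcal K$ and a closed $\Phi$, whether $\Phi$ holds in $A_0$.

## 4. Loss-Acyclic KABs

### 4.1 Time Stamps

Applying a function to the same arguments twice yields the same object. To obtain a new object on every call, one can pass the current time as an extra argument. This needs no extension of the language.

Formally, a KAB comes with a set of *stamped* function symbols, which may be empty. If it is not empty, it contains a unary symbol $\mathsf{tick}$, and there is a concept name $\mathsf{Now}$ outside $T$ with the following properties.

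- $A_0$ contains no stamped symbol. Its only $\mathsf{Now}$-assertion is $\mathsf{Now}(0)$, for a constant $0$.
- Every action has the effect $[\mathsf{Now}(t)]\rightsquigarrow\{\mathsf{Now}(\mathsf{tick}(t))\}$, and no other effect asserts $\mathsf{Now}$.
- An effect that uses stamped symbols has a condition $[\mathsf{Now}(t)\wedge q]\wedge Q^-$, where $t$ is not a parameter and does not occur in $q$ or $Q^-$. In the head, $t$ is the first argument of every stamped symbol and occurs nowhere else.

Let $\mathit{now}_0=0$ and $\mathit{now}_{i+1}=\mathsf{tick}(\mathit{now}_i)$. We write $f_i(\vec s)$ for $f(\mathit{now}_i,\vec s)$, and we regard $f_i$ as a symbol with *stamp* $i$ and arguments $\vec s$. A term is *pure* if it contains no stamped symbol.

### 4.2 Rules and the Dependency Graph

We compile the TBox into the effects. In an effect with stamped symbols we first delete the atom $\mathsf{Now}(t)$, and we no longer count $t$ as a variable. We then replace each effect by *rules*

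$$\alpha\wedge\psi\rightsquigarrow H,$$

one for each conjunctive query of $\mathrm{rew}_T(q^+)$. The formula $\alpha$ is the conjunction of the atoms of that query, with all variables left free. The formula $\psi$ is the conjunction of $\mathrm{rew}_T(Q^-)$ and an equation $x=\hat x$ for each parameter $x$ of the effect, where $\hat x$ stands for the actual value.

If the rewriting identifies a variable with another variable or with a constant, we apply that substitution to the whole rule. Thus every free variable of a rule occurs in $\alpha$. By Theorem 1, evaluating the rules in $\mathrm{db}(A)$ produces the same assertions as the effects, up to $\approx_A$.

We make the active domain explicit by a unary predicate $\mathsf{Act}$. In every rewritten query, the quantifiers that lie outside the UCQs are relativized to $\mathsf{Act}$, and so are the quantifiers of $\mathrm{cons}_T$.

A *position* is an argument place of a concept or role name of $\mathcal K$. The *dependency graph* has the positions as nodes. Suppose that a variable $x$ of a rule occurs at position $p$ in $\alpha$.

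- If $H$ has $x$ at position $p'$, there is a *normal* edge $p\to p'$.
- If $H$ has at $p'$ a function term with argument $x$, there is a *special* edge $p\to p'$. This edge is *stamped* if the function symbol is stamped.

A KAB without stamped symbols is *weakly acyclic* if no cycle goes through a special edge (Bagheri Hariri et al., 2013a, following Fagin, Kolaitis, Miller, & Popa, 2005).

The *affected* positions and variables are the least sets closed under two clauses. A variable of a rule is affected if all its positions in $\alpha$ are affected. A position is affected if some head has there a term that contains a stamped symbol or an affected variable. A special edge is *pairing* if its function term has affected variables in two or more argument places.

### 4.3 The Loss Graph

By a *predicate* we mean a concept name, a role name, an expression $\exists R$, or $\mathsf{Act}$. A rule has the following *outputs*:

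- $N(\tau)$, for each $N(\tau)\in H$;
- $P(\tau_1,\tau_2)$, $(\exists P)(\tau_1)$ and $(\exists P^-)(\tau_2)$, for each $P(\tau_1,\tau_2)\in H$;
- $\mathsf{Act}(\tau)$, for each function term $\tau$ in $H$.

Fix an output $X(\vec\tau)$. An affected variable of the rule is *kept* if it occurs in $\vec\tau$, and *dropped* otherwise. Call two conjuncts of $\alpha\wedge\psi$ linked if they share a dropped variable. Each connected component under this relation gives a *block*, namely the conjunction of its members with its dropped variables existentially quantified. A block is

- *global* if it contains no kept variable;
- *local* if it is not global and is a Boolean combination of equations, concept and role atoms, and formulas $\exists y.R(z,y)$ with $z$ different from $y$, which we read as atoms $(\exists R)(z)$;
- *lossy* otherwise.

The *loss graph* has the predicates as nodes. For each output $X(\vec\tau)$, it has an *ordinary* edge to $X$ from each predicate of a local block. It has a *lossy* edge to $X$ from each concept name, role name, or $\mathsf{Act}$ that occurs in a lossy block. Global blocks contribute no edges.

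We call $\mathcal K$ **loss-acyclic** if it satisfies the following conditions.

- **(C1)** In the dependency graph, every cycle through a special edge goes through a stamped edge.
- **(C2)** In the dependency graph, no cycle goes through a pairing edge.
- **(C3a)** Equality assertions in heads contain no stamped symbol and no affected variable.
- **(C3b)** For each $(\mathsf{funct}\ R)\in T$, the position of the second argument of $R$ is not affected.
- **(C3c)** No equation $x=\hat x$ contains an affected variable.
- **(C4)** In the loss graph, no cycle goes through a lossy edge.

We write (C3) for (C3a)–(C3c). All the conditions can be checked in time polynomial in the size of $T$ and the rules. Without stamped symbols nothing is affected, so (C2)–(C4) hold trivially and (C1) is weak acyclicity. Hence *every weakly acyclic KAB is loss-acyclic*.

Stamped objects can still become equal. If $c=d$ is derived at some point, then all objects $f_i(c,s)$ and $f_i(d,s)$ created earlier merge, and so do the terms built from them.

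**Example 1** Teams own software builds, and links connect related builds. The TBox contains $(\mathsf{funct}\ \mathsf{owner})$ and

$$\exists\mathsf{owner}\sqsubseteq\mathsf{Build},\quad \exists\mathsf{owner}^-\sqsubseteq\mathsf{Team},\quad \exists\mathsf{link}\sqsubseteq\mathsf{Build},\quad \exists\mathsf{link}^-\sqsubseteq\mathsf{Build}.$$

The process allows any teams as parameters. Every action advances the clock and copies $\mathsf{Team}$, $\mathsf{owner}$, $\mathsf{link}$ and $\mathsf{Suspect}$. The remaining effects use a stamped symbol $\mathsf v$:

$$\begin{aligned}
\mathsf{Patch}(c):\ & [\mathsf{Now}(t)\wedge\mathsf{owner}(x,c)]\rightsquigarrow\{\mathsf{owner}(\mathsf v(t,x),c),\ \mathsf{link}(x,\mathsf v(t,x))\}\\
& [\mathsf{Now}(t)\wedge\mathsf{link}(x,y)\wedge\mathsf{owner}(x,c)\wedge\mathsf{owner}(y,c)]\rightsquigarrow\{\mathsf{link}(\mathsf v(t,x),\mathsf v(t,y))\}\\
\mathsf{Recall}(c):\ & [\mathsf{owner}(x,c)\wedge\mathsf{link}(x,y)]\rightsquigarrow\{\mathsf{Suspect}(y)\}\\
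\mathsf{Merge}(c,d):\ & [\mathsf{Team}(c)\wedge\mathsf{Team}(d)]\rightsquigarrow\{c=d\}
\end{aligned}$$

All special edges are stamped and none is pairing. Positions that hold teams are not affected. Lossy edges lead from $\mathsf{link}$ and $\mathsf{owner}$ to $\mathsf{Suspect}$, $\exists\mathsf{link}$, $\exists\mathsf{link}^-$ and $\mathsf{Act}$, and no path leads back. So the KAB is loss-acyclic.

Starting from a single build, $n$ patches by its team produce $2^n$ builds whose links form the $n$-dimensional hypercube. One may verify, for instance, that every build with an incoming link can always still become suspect:

$$\nu Y.\,\big(\forall x.\,[\exists y.\mathsf{link}(y,x)]\supset\mu Z.([\mathsf{Suspect}(x)]\vee\langle-\rangle Z)\big)\wedge[-]Y. \qquad\square$$

## 5. Undecidable Relaxations

Before proving decidability, we show that none of the conditions can be omitted.

**Theorem 2** *Let C be one of (C1), (C2), (C3a), (C3b), (C3c), (C4). Checking formulas $\mu Z.([N(e)]\vee\langle-\rangle Z)$, with $e$ a constant, is undecidable for KABs that satisfy all the conditions other than C.*

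*Proof.* We reduce from halting of two-counter machines (Minsky, 1967). The control state $q$ is stored as $\mathsf{State}_q(e)$, and $N$ marks the halting state. Each branch of an instruction is an action, enabled by the control state and, where needed, by a zero test. The action updates the control state and advances the clock, if there is one. It copies every counter predicate that we do not say it replaces. These effects violate no condition.

It remains to implement a counter. The two counters use disjoint symbols. Except in the last case, a counter starts as $\{\mathsf{Top}(c),\mathsf{Bot}(c)\}$, and its zero test is $[\exists x.\mathsf{Top}(x)\wedge\mathsf{Bot}(x)]$.

*(C1).* There are no stamped symbols. An increment replaces $\mathsf{Top}$ using $[\mathsf{Top}(x)]\rightsquigarrow\{\mathsf{Top}(g(x))\}$. A decrement does the same with $\mathsf{Bot}$. The value is the difference between the heights of the two terms.

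In the next four cases, the value is the length of the $\mathsf{next}$-path from $\mathsf{Top}$ to $\mathsf{Bot}$, ignoring self-loops. An increment replaces $\mathsf{Top}$ using

$$[\mathsf{Now}(t)\wedge\mathsf{Top}(x)]\rightsquigarrow\{\mathsf{Top}(f(t)),\mathsf{next}(f(t),x)\},$$

which has only global and local blocks. The cases differ in the decrement.

*(C4).* Replace $\mathsf{Top}$ using $[\mathsf{Top}(x)\wedge\mathsf{next}(x,y)]\rightsquigarrow\{\mathsf{Top}(y)\}$.

*(C2).* Replace all three predicates using

$$\begin{aligned}
[\mathsf{Now}(t)\wedge\mathsf{Top}(x)\wedge\mathsf{next}(x,y)]&\rightsquigarrow\{\mathsf{Top}(h(t,y,x))\},\\
[\mathsf{Now}(t)\wedge\mathsf{Top}(x)\wedge\mathsf{next}(y,y')]&\rightsquigarrow\{\mathsf{next}(h(t,y,x),h(t,y',x))\},\\
[\mathsf{Now}(t)\wedge\mathsf{Top}(x)\wedge\mathsf{Bot}(y)]&\rightsquigarrow\{\mathsf{Bot}(h(t,y,x))\}.
\end{aligned}$$

Since $\mathsf{Top}$ has a single element, this builds an isomorphic copy of the list with $\mathsf{Top}$ moved one step. Every output keeps $x$, and all blocks are local.

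*(C3a).* Add $[\mathsf{Top}(x)\wedge\mathsf{next}(x,y)]\rightsquigarrow\{x=y\}$. This merges the top element with the next one.

*(C3b).* Obtain the same merge using the head $\{R(c,x),R(c,y)\}$, where $R$ is a functional role that is never copied. The only lossy edges end in $R$ and $\exists R^-$, which no rule reads.

*(C3c).* The value is the number of elements of $\mathsf{Item}$ outside $\mathsf{Done}$, and both concepts are initially empty. An increment adds $[\mathsf{Now}(t)]\rightsquigarrow\{\mathsf{Item}(f(t))\}$. A decrement has a parameter $x$, is enabled by $[\mathsf{Item}(x)]\wedge\neg[\mathsf{Done}(x)]$, and adds $[\mathsf{Item}(x)]\rightsquigarrow\{\mathsf{Done}(x)\}$. The zero test says that there is no such $x$. No block is lossy.

In each case only C is violated, and $N(e)$ is reachable iff the machine halts. $\square$

## 6. Verification of Loss-Acyclic KABs

TOWER is the class of problems decidable in time bounded by a tower of exponentials whose height is an elementary function of the input size. Hardness is understood under elementary reductions (Schmitz, 2016). Our main result is the following.

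**Theorem 3** *Verification of $\mu\mathcal L_A$ properties over loss-acyclic KABs is decidable and TOWER-complete. Hardness holds already for one fixed KAB.*

The proof has five steps.

1. **Equality.** Equalities between stamped terms arise only by congruence from equalities between pure terms.
2. **Names.** Every object that exists after $n$ steps can be named by a word of length $n$ over a finite alphabet.
3. **Symbolic states.** Runs correspond to words over a finite alphabet of labels.
4. **Regularity.** A finite automaton that reads a run in parallel with names can tell which facts hold of the named objects.
5. **Fixpoints.** These automata give a finite structure on which a given formula can be evaluated.

We assume (C3) throughout the proof. Conditions (C1) and (C2) are used only in Lemma 6, and (C4) only in Lemma 11.

### 6.1 Equality

We add a constant $\bot$, which we count as impure. A congruence is *pure* if it is generated by equations between pure terms.

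**Lemma 4** *Let $\varepsilon$ be a pure congruence. A pure term is $\varepsilon$-equivalent only to pure terms. Two impure terms are $\varepsilon$-equivalent iff they have the same root symbol and $\varepsilon$-equivalent arguments, where $f_i$ and $f_j$ count as different symbols for $i\neq j$.*

*Proof.* Let $\varepsilon_0$ be the congruence that the given equations generate on pure terms. Working with the original symbols, define $s\sim s'$ recursively to mean one of two things: both terms are pure and $\varepsilon_0$-equivalent, or both are impure with the same root and $\sim$-related arguments. Then $\sim$ is a congruence that contains the equations and is contained in $\varepsilon$. So it equals $\varepsilon$. In particular, $\mathit{now}_i$ and $\mathit{now}_j$ are equivalent only if $i=j$. $\square$

**Lemma 5** *Let $A$ be reachable in $n$ steps, and let $A'=\mathrm{DO}(T,A,\gamma\theta)$, consistent or not. Then $\approx_A$ and $\approx_{A'}$ are pure, and all terms at unaffected positions of $A$ and $A'$ are pure. If there is a clock, $\mathsf{Now}$ holds in $\mathrm{db}(A)$ of exactly the class of $\mathit{now}_n$.*

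*Proof.* We use induction on $n$. All terms of $A_0$ are pure. The value of an unaffected variable is equivalent to a term at an unaffected position of $A$, so it is pure by Lemma 4. Hence the terms written to unaffected positions of $A'$ are pure. By (C3a), so are the terms in the equalities asserted by effects.

The congruence $\approx_{A'}$ is generated by $\approx_A$, by these equalities, and by the equalities that functionality forces. The last are between pure terms by (C3b). The claim about the clock follows from its effect. $\square$

### 6.2 Names

Call the members of $\mathrm{adom}(A_0)$ *base terms*. Fix $D,W\geq1$ and take $W$ *registers*. A *context* is an expression built from base terms and registers with the unstamped symbols of $\Gamma$. Its depth is the nesting of these symbols above the base terms and registers. Let $O$ be the finite set of contexts of depth at most $D$.

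An *instruction* assigns to each register, simultaneously, either a register or an expression $f(o_1,\dots,o_k)$ with $f$ stamped and $o_j\in O$. The instructions form a finite set $\Delta$. It contains an idle instruction $\iota$, which changes nothing.

To run a word $u=\delta_0\cdots\delta_{n-1}\in\Delta^n$, start with $\bot$ in every register and read $f$ as $f_i$ in $\delta_i$. Let $o[u]$ be the term obtained by filling $o$ with the final register contents. We call $(o,u)$ a *name* of length $n$ for this term, and we put

$$\mathrm{val}(u)=\{o[u]\mid o\in O\},\qquad \mathcal N_n(D,W)=\bigcup_{u\in\Delta^n}\mathrm{val}(u).$$

These sets grow with $n$, $D$ and $W$. All stamps in $\mathcal N_n(D,W)$ are below $n$. Its pure members are the register-free contexts, and they belong to every $\mathrm{val}(u)$.

A state $A$ reached in $n$ steps is *small* if every term of $\mathrm{adom}(A)$ is $\approx_A$-equivalent to a term of $\mathcal N_n(D,W)$. We call $\mathcal K$ *$(D,W)$-bounded* if this holds for all $n$ and all states reachable in $n$ steps.

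Let $a\geq1$ bound the arities of the function symbols of $\Gamma$, and let $m$ be the number of positions. Let $r$ be the largest number of special edges on a path of the dependency graph that uses no stamped edge. Under (C1) we have $r\le m$.

**Lemma 6** *If $\mathcal K$ satisfies (C1)–(C3), then it is $(r+2,a^m)$-bounded.*

*Proof.* Put $D=r+2$ and $W=a^m$. We define *$n$-terms*, each with a *depth* and a *breadth*, by three clauses.

- A base term is an $n$-term of depth and breadth $0$.
- If $h$ is an unstamped symbol of $\Gamma$ and $\vec s$ are $n$-terms, then $h(\vec s)$ is an $n$-term. Its depth is one more than their maximal depth, and its breadth is the sum of their breadths.
- If $i<n$ and $\vec s$ are $i$-terms of depth at most $D$, then $f_i(\vec s)$ is an $n$-term. Its depth is $0$, and its breadth is the maximum of $1$ and the sum of their breadths.

First, every $n$-term $s$ of depth at most $D$ and breadth at most $W$ lies in $\mathcal N_n(D,W)$. For $i\le n$, let $L_i$ list the maximal subterm occurrences of $s$ whose root has a stamp below $i$. These occurrences are disjoint and have positive breadth, so there are at most $W$ of them.

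The list $L_0$ is empty. Each entry of $L_{i+1}$ is either an entry of $L_i$ or a term $f_i(\vec s)$ whose arguments are contexts from $O$ filled with entries of $L_i$. So one instruction turns $L_i$ into $L_{i+1}$. Finally, $s$ is a context filled with entries of $L_n$.

Second, we bound depth and breadth along runs. For a position $p$, let $d(p)$ be one plus the largest number of special edges on a path to $p$ without stamped edges. Let $j(p)$ be the largest number of pairing edges on a path to $p$, and put $b(p)=a^{j(p)}$. Then $d(p)\le r+1$, and $b(p)\le W$ by (C2).

We claim that, after $n$ steps, every term at position $p$ is equivalent to an $n$-term of depth at most $d(p)$ and breadth at most $b(p)$. This holds for $A_0$. For the induction step, consider a rule application. Represent the value of each variable by the $n$-term provided for one of its positions in $\alpha$. Unaffected variables have pure values by Lemma 5, so their representatives have breadth $0$. Let $\tau$ be the head term at position $p$.

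- If $\tau$ is a constant, the bounds are trivial. If it is a variable, they follow from the normal edge to $p$.
- If $\tau$ is an unstamped function term, its depth is at most $d(p)$, by the special edges to $p$ and because $d(p)\geq1$. If it is stamped, it gives an $(n+1)$-term of depth $0$.
- If a function term has an affected variable in at most one argument place, its breadth is at most $1$ or at most $b(p')$ for some predecessor $p'$ of $p$. Otherwise its edges are pairing, and its breadth is at most $a\cdot b(p')\le b(p)$ for some predecessor $p'$.

This proves the claim. By the same reasoning, terms in asserted equalities have pure representatives of depth at most $r+2$. All other active terms were active before. So every state is small. $\square$

From now on we fix $D$ and $W$, and we reserve the word *small* for these values. We use $O$, $\Delta$, $\mathrm{val}$ and $\mathcal N_n$ for the larger values $D+1$ and $aW$. Let $\mathbb B$ be the finite set of pure members of $\mathcal N_n$, which does not depend on $n$.

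A *mode* is a congruence generated by a subset of $\mathbb B\times\mathbb B$. There are finitely many modes, and they are closed under joins. Each is decidable by congruence closure. The congruence $\approx_{A_0}$ is a mode.

**Lemma 7** *Let $A$ be a small state reached in $n$ steps such that $\approx_A$ is a mode, and let $A'=\mathrm{DO}(T,A,\gamma\theta)$. Then every term of $\mathrm{adom}(A')$ is $\approx_A$-equivalent to a term of $\mathcal N_{n+1}$, and $\approx_{A'}$ is a mode.*

*Proof.* Up to $\approx_A$, a new term applies one symbol to at most $a$ terms of $\mathcal N_n(D,W)$. Run their names side by side on disjoint groups of registers. Then apply the symbol in one more instruction if it is stamped, and in the context otherwise.

As in Lemma 5, $\approx_{A'}$ is generated by $\approx_A$ and by equations between pure terms of $A'$. By the first part and Lemma 4, these terms are $\approx_A$-equivalent to members of $\mathbb B$. $\square$

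### 6.3 Symbolic States

To express that active terms stay active, we add to each action the rule $\mathsf{Act}(x)\rightsquigarrow\mathsf{Act}(x)$, with $x$ counted as kept. This adds only an ordinary self-loop to the loss graph.

A *label* $\lambda=(\gamma,\theta,g,\eta)$ consists of

- an action $\gamma$;
- a map $\theta$ from its parameters to $\mathbb B\cup\{*\}$;
- a truth value $g(\beta,\sigma)$ for each global block $\beta$ of an output of a rule of $\gamma$, and each assignment $\sigma$ of members of $\mathbb B$ to the free variables of $\beta$;
- a mode $\eta$.

Labels form a finite alphabet $\Lambda$. Under a label we interpret $\hat x$ as $\theta(x)$, and an equation with $*$ is false. The components $g$ and $\eta$ are guesses, which are checked separately. This is why global blocks may depend on any predicate.

For an ABox $A$ and a predicate $X$, let $X^A$ be the set of tuples asserted for $X$ in $A$. Here $(\exists R)^A$ is the first projection of $R^A$, and $\mathsf{Act}^A=\mathrm{adom}(A)$. Let $[X^A]^n_\varepsilon$ be the set of tuples over $\mathcal N_n$ that are $\varepsilon$-equivalent to a tuple of $X^A$.

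For every $w\in\Lambda^n$ we define a structure $\mathfrak A_w$ with domain $\mathcal N_n$. Equality is interpreted by a mode $\varepsilon_w$, and each predicate $X$ by a relation $X_w$ closed under $\varepsilon_w$. For the empty word, the mode is $\approx_{A_0}$ and the relations are $[X^{A_0}]^0_{\approx_{A_0}}$.

Let $\lambda=(\gamma,\theta,g,\eta)$. A tuple $\vec s$ over $\mathcal N_{n+1}$ belongs to $X^+_{w\lambda}$ if there are an output $X(\vec\tau)$ of a rule of $\gamma$ and an assignment $\sigma$ with the following properties. It maps unaffected variables to $\mathbb B$ and kept variables to $\mathcal N_n$, and

1. $\vec s$ is $\varepsilon_w$-equivalent to $\vec\tau\sigma$, with $t$ read as $\mathit{now}_n$;
2. $g$ makes every global block of the output true under $\sigma$;
3. every other block of the output is true in $\mathfrak A_w$ under $\sigma$.

Let $\varepsilon_{w\lambda}$ be the join of $\varepsilon_w$ and $\eta$. Let $X_{w\lambda}$ be the closure of $X^+_{w\lambda}$ under $\varepsilon_{w\lambda}$ within $\mathcal N_{n+1}$.

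The label $\lambda$ is *valid after $w$* if four conditions hold.

- **(V1)** For some $Q\mapsto\gamma$ in $\Pi$, a tuple over $\mathsf{Act}_w$ satisfies $\mathrm{rew}_T(Q)$ in $\mathfrak A_w$ and *matches* $\theta$. This means that its component for $x$ is $\varepsilon_w$-equivalent to $\theta(x)$ if $\theta(x)\in\mathbb B$, and to no member of $\mathbb B$ if $\theta(x)=*$.
- **(V2)** $g$ gives the truth values of the global blocks in $\mathfrak A_w$.
- **(V3)** $\eta$ is the least mode that contains $\varepsilon_w$, is closed under functionality on the relations $R^+_{w\lambda}$, and contains the asserted equalities. These are the equalities in the heads of rules of $\gamma$, instantiated by those assignments of the unaffected variables into $\mathbb B$ that extend to satisfy $\alpha\wedge\psi$ in $\mathfrak A_w$.
- **(V4)** $\mathfrak A_{w\lambda}\models\mathrm{cons}_T$.

A word is *valid* if each of its letters is valid after the preceding prefix.

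A word $w\in\Lambda^n$ *describes* a state $A$ if $A$ is reachable in $n$ steps, $\varepsilon_w={\approx_A}$, every term of $\mathrm{adom}(A)$ is equivalent to a term of $\mathcal N_n$, and $X_w=[X^A]^n_{\approx_A}$ for all $X$. In that case $\mathrm{db}(A)$ is isomorphic to the quotient of $\mathfrak A_w$ restricted to $\mathsf{Act}_w$, and no concept or role atom holds outside $\mathsf{Act}_w$. So rewritten queries have the same answers in both structures. The empty word describes $A_0$.

**Lemma 8** *Suppose that $w$ describes a small state $A$. Every successor of $A$ is described by $w\lambda$ for some $\lambda$ valid after $w$. Conversely, if $\lambda$ is valid after $w$, then $w\lambda$ describes a successor of $A$.*

*Proof.* Every choice $\gamma\theta'$ that the process allows in $A$ matches some $\theta$ satisfying (V1). Conversely, every $\theta$ satisfying (V1) is matched by such a choice. Fix a matching pair, let $g$ be given by (V2), and put $A'=\mathrm{DO}(T,A,\gamma\theta')$ and $n=|w|$.

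An assignment that satisfies the body of a rule in $\mathrm{db}(A)$ can be represented in $\mathcal N_n$. By Lemma 5, its unaffected variables can be represented in $\mathbb B$. By (C3c), each equation $x=\hat x$ then has the same truth value under $\theta$ as under $\theta'$.

Different blocks share no dropped variable. So the body, with its dropped variables existentially quantified, is equivalent to the conjunction of the blocks. It follows that

$$X^+_{w\lambda}=[X^{A'}]^{n+1}_{\approx_A}\quad\text{for every predicate }X.$$

By Lemma 7, every tuple of $X^{A'}$ is represented in this set, and $\approx_{A'}$ is a mode. By definition, $\approx_{A'}$ is the least congruence with the three properties in (V3). So (V3) holds exactly for $\eta={\approx_{A'}}$. For this $\eta$ we get $X_{w\lambda}=[X^{A'}]^{n+1}_{\approx_{A'}}$. By Theorem 1, (V4) then holds iff $A'$ is consistent with $T$. Both directions follow. $\square$

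### 6.4 Regularity

A *family* $F$ assigns to each $w\in\Lambda^n$ a $k$-ary relation $F_w$ on $\mathcal N_n$. It is *regular* if, for all $o_1,\dots,o_k\in O$, some finite automaton reads words $w,u_1,\dots,u_k$ of equal length in parallel and decides whether $(o_1[u_1],\dots,o_k[u_k])\in F_w$.

Regular families are effectively closed under first-order definitions, with constants from $\mathbb B$ and with quantifiers over $\mathcal N_{|w|}$. Boolean operations use products and complements. A quantifier uses projection of one track and a finite union over $O$.

**Lemma 9** *Let $\varepsilon$ be a mode, let $u_1,\dots,u_k\in\Delta^n$, and let $E$ record which of their final register contents are $\varepsilon$-equivalent. Consider two expressions built from these registers and base terms, using unstamped symbols and symbols with stamp $n$. Then $E$ effectively determines whether their values are $\varepsilon$-equivalent. Consequently a finite automaton can maintain $E$, and $\varepsilon$ is a regular family.*

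*Proof.* We apply Lemma 4 recursively. If both expressions are free of registers and stamps, we decide their equivalence directly. If exactly one is, they are not equivalent. For two registers we consult $E$.

A register contains $\bot$ or a term whose root has a stamp below $n$. So it is not equivalent to an expression that is not a register. In the remaining case we compare the roots and recurse on the arguments.

The register contents after one more instruction are values of such expressions, so $E$ can be updated. $\square$

The next lemma is the reason for time stamps. The arguments from which a term was just produced can be read off its own name.

**Lemma 10** *Let $\varepsilon$ be a mode, $u\in\Delta^n$, $\delta\in\Delta$ and $s\in\mathrm{val}(u\delta)$. Let $\tau$ be a term of a rule head and $\sigma$ an assignment into $\mathcal N_n$ such that $\tau\sigma$, with $t$ read as $\mathit{now}_n$, is $\varepsilon$-equivalent to $s$. Then for every variable $x$ of $\tau$, the term $\sigma(x)$ is $\varepsilon$-equivalent to a member of $\mathrm{val}(u)$.*

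*Proof.* If $\sigma(x)$ is pure, it lies in $\mathbb B\subseteq\mathrm{val}(u)$. Suppose that it is impure, and write $s=o[u\delta]$.

If $\tau$ is stamped, then by Lemma 4 the root of $s$ has stamp $n$. So $o$ is a register to which $\delta$ assigns some $f(o_1,\dots,o_k)$. By Lemma 4 again, $\sigma(x)$ is equivalent to one of the terms $o_j[u]$.

Otherwise $\tau$ is $x$ or has an unstamped root. By Lemma 4, $\sigma(x)$ is equivalent to $o'[u\delta]$, where $o'$ is $o$ or an immediate subcontext of $o$. Equivalent terms have the same stamps, so $o'[u\delta]$ contains no stamp $n$. Thus $\delta$ assigns a register to every register that occurs in $o'$. Renaming the registers of $o'$ accordingly shows that $o'[u\delta]\in\mathrm{val}(u)$. $\square$

**Lemma 11** *If $\mathcal K$ satisfies (C4), then all families $(X_w)_w$ and the set of valid words are regular, and automata for them can be computed.*

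*Proof.* A finite automaton computes $\varepsilon_w$ from $w$. For a mode $\varepsilon$, define two families. The family $X^\varepsilon$ equals $X_w$ at $w$ if $\varepsilon_w=\varepsilon$. The family $X^{+,\varepsilon}$ equals $X^+_{w\lambda}$ at $w\lambda$ if $\varepsilon_w=\varepsilon$. Both are empty elsewhere.

Predicates have arity at most two, so two tracks $u_1,u_2$ suffice. We refer to the members of $U=\mathrm{val}(u_1)\cup\mathrm{val}(u_2)$ by a track number and a context. Suppose that $\varepsilon_w=\varepsilon$, and let $\vec s$ be a tuple over $\mathrm{val}(u_1\delta_1)\cup\mathrm{val}(u_2\delta_2)$.

By Lemma 10, in the definition of $\vec s\in X^+_{w\lambda}$ we may restrict $\sigma$ to values in $U$. Indeed, replacing the value of a kept variable by an equivalent one preserves all three requirements. By Lemma 9, the first requirement is then decided by $E$. The second is decided by $\lambda$. We obtain:

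$(\ast)$ Membership of $\vec s$ in $X^+_{w\lambda}$ is effectively determined by $\lambda,\delta_1,\delta_2$, by $E$, and by the truth values in $\mathfrak A_w$ of the local and lossy blocks of outputs for $X$ under assignments into $U$.

In particular, once all families $Y^\varepsilon$ are known to be regular, so are all families $X^{+,\varepsilon}$.

We prove that $X^\varepsilon$ is regular by induction on the modes, ordered by inclusion. Within a mode we use induction on the strongly connected components of the loss graph, in topological order. Let $S$ be the current component. The following families are regular by the induction hypotheses.

(a) The families $Y^\varepsilon$, for $Y$ in earlier components.

(b) The families defined from these and from $\varepsilon$ by the lossy blocks of outputs for predicates in $S$. By (C4), these blocks mention only predicates of earlier components.

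(c) For each $X\in S$, the $\varepsilon$-closure of the union of the families $X^{+,\varepsilon_0}$ with $\varepsilon_0\subsetneq\varepsilon$.

Our automaton reads $w,u_1,u_2$ and runs the automata for (a)–(c) on all tuples over $U$. It also stores $\varepsilon_w$, the relation $E$ for $\varepsilon$, and a table with the truth values of $X^\varepsilon_w$ on $U$ for all $X\in S$. The initial table is computed from $A_0$. On reading $(\lambda,\delta_1,\delta_2)$, the automaton updates the table in one of three ways.

- If $\varepsilon_{w\lambda}\neq\varepsilon$, all entries become false.
- If $\varepsilon_w=\varepsilon_{w\lambda}=\varepsilon$, then $X_{w\lambda}=X^+_{w\lambda}$, and we use $(\ast)$. Lossy blocks are evaluated by (b). Local blocks are Boolean combinations of equations and of atoms over $S$ and earlier components, so they are evaluated by $E$, the old table, and (a).
- If $\varepsilon_w\subsetneq\varepsilon_{w\lambda}=\varepsilon$, the new entries are given by (c).

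This completes the induction. The family $(X_w)_w$ is the finite union of the families $X^\varepsilon$.

Finally, (V1)–(V4) are finite Boolean combinations of first-order conditions on regular families at $w$ and at $w\lambda$. For (V3), note that there are finitely many modes and finitely many assignments into $\mathbb B$. So the words $w\lambda$ with $\lambda$ valid after $w$ form a regular set, and hence so do the valid words. $\square$

### 6.5 Fixpoints

Regular families are not closed under arbitrary fixpoint definitions. The fixpoints of $\mu\mathcal L_A$ can be handled because a predicate variable has no arguments. It therefore depends only on the individual variables that are bound outside its binder.

**Lemma 12** *Given $D$, $W$, a $(D,W)$-bounded KAB satisfying (C3) and (C4), and a closed $\mu\mathcal L_A$ formula $\Phi$, one can decide whether $\Phi$ holds in $A_0$.*

*Proof.* Treat the ECQs of $\Phi$ as atoms. The *level* of a subformula is the number of quantifiers above it, and the level of a predicate variable is that of its binder. Rename variables so that quantified subformulas of level $i$ bind $x_{i+1}$ and different fixpoints bind different variables. Let $k$ be the largest level.

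A *configuration* of level $i$ is a tuple $c=(w,\nu_1,\dots,\nu_i)$, where the $\nu_j$ are names of length $|w|$. By Lemma 11 there is a deterministic automaton $M_i$ that reads such configurations, with the contexts selecting its initial state, and whose state tells

- whether $w$ is valid;
- for $i\geq1$, whether $\nu_i$ names an element of $\mathsf{Act}_w$;
- which atoms of level $i$ are true in $\mathfrak A_w$ when $x_j$ is the term named by $\nu_j$.

Write $M_i(c)$ for the state reached on $c$. Define *types* by downward induction:

$$\mathrm{tp}_k(c)=M_k(c),\qquad \mathrm{tp}_i(c)=\big(M_i(c),\ \{\mathrm{tp}_{i+1}(c,\nu)\mid \nu\text{ a name of length }|w|\}\big).$$

There are finitely many types. If $c$ is extended by the letters $(\lambda,\delta_1,\dots,\delta_i)$, its new type is a computable function of its old type and these letters. To update the set component, apply the function for level $i+1$ to all its members and all $\delta_{i+1}\in\Delta$.

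The *profile* $\mathrm{pr}(c)$ is the sequence of the types of $(w)$, $(w,\nu_1)$, …, $(w,\nu_1,\dots,\nu_i)$. Let $P_i$ be the set of profiles of level-$i$ configurations with valid $w$. It is finite, and it can be computed by exploring the update function.

To each subformula $\Psi$ of level $i$ we assign a set $\|\Psi\|\subseteq P_i$. This is relative to a choice of a set $\hat V(Z)\subseteq P_j$ for each free predicate variable $Z$ of level $j$.

- Atoms are read off the last type, and Boolean connectives have their usual meaning.
- $\pi\in\|Z\|$ if the level-$j$ prefix of $\pi$ is in $\hat V(Z)$.
- $\pi\in\|\exists x_{i+1}.\Psi\|$ if $(\pi,\kappa)\in\|\Psi\|$ for some $\kappa$ that belongs to the set component of the last type of $\pi$ and marks $\nu_{i+1}$ as active.
- $\pi\in\|\langle-\rangle\Psi\|$ if, for some $\lambda$, updating $\pi$ by $(\lambda,\iota,\dots,\iota)$ gives a member of $\|\Psi\|$. In particular, the extended word must be valid.
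- $\|\mu Z.\Psi\|$ is the least fixpoint in the powerset of $P_i$.

All these sets are computable.

Say that $c=(w,\nu_1,\dots,\nu_i)$ *represents* $(A,v)$ if $w$ is valid and describes $A$, and for each $j\le i$ the term $v(x_j)$ belongs to $\mathrm{adom}(A)$ and is $\approx_A$-equivalent to the term named by $\nu_j$. Say that a set $\mathcal S$ of states and a set $\hat{\mathcal S}\subseteq P_i$ *agree under $v$* if

$$A\in\mathcal S\iff\mathrm{pr}(c)\in\hat{\mathcal S}$$

whenever a level-$i$ configuration $c$ represents $(A,v)$.

We claim that if $V(Z)$ and $\hat V(Z)$ agree under $v$ for all free $Z$, then the extension of $\Psi$ under $v,V$ agrees with $\|\Psi\|$ under $v$. The proof is by induction on $\Psi$. Atoms are handled by Theorem 1. Boolean connectives and predicate variables are immediate.

For $\exists x_{i+1}.\Psi$, the terms of $\mathrm{adom}(A)$ correspond, up to $\approx_A$, to the active names. The set component lists the types of all these names. Each free $Z$ has level at most $i$, so the hypothesis on $Z$ is unchanged when $v$ is modified at $x_{i+1}$. The induction hypothesis therefore applies.

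For $\langle-\rangle\Psi$, all states are small, so Lemma 8 matches the successors of $A$ with the valid extensions of $w$. The idle instruction preserves the terms that are named. Active terms and equalities persist. So the extended configuration represents the successor, with the same $v$.

For $\mu Z.\Psi$, compare the ordinal approximants on the two sides. The empty sets agree. The induction hypothesis carries agreement to successor stages, and unions preserve it at limit stages. Hence the least fixpoints agree.

This proves the claim. So $\Phi$ holds in $A_0$ iff the profile of the empty word belongs to $\|\Phi\|$. $\square$

### 6.6 Putting it All Together

*Proof of Theorem 3.* Decidability follows from Lemmas 6 and 12. The rules, the sets $O$, $\Delta$ and $\Lambda$, and the set of modes all have size elementary in the input. Lemmas 11 and 12 perform an elementary number of automata constructions, each of elementary cost in the size of its arguments. So the problem is in TOWER.

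For hardness, we use the fact that satisfiability of first-order sentences over finite binary words with order is TOWER-hard (Stockmeyer, 1974; Schmitz, 2016). Take an empty TBox, $A_0=\{\mathsf{Now}(0)\}$, and two actions $\mathsf{Add}_0$ and $\mathsf{Add}_1$ that are always enabled. Both advance the clock and copy $\mathsf{Pos}$, $\mathsf{L}_0$, $\mathsf{L}_1$ and $\mathsf{less}$. The action $\mathsf{Add}_\ell$ also has the effects

$$[\mathsf{Now}(t)]\rightsquigarrow\{\mathsf{Pos}(f(t)),\mathsf L_\ell(f(t))\},\qquad [\mathsf{Now}(t)\wedge\mathsf{Pos}(x)]\rightsquigarrow\{\mathsf{less}(x,f(t))\}.$$

There are no special edges and no lossy blocks, so this KAB is loss-acyclic. Restricted to $\mathsf{Pos}$, its states are exactly the finite binary words.

Given a sentence $\varphi$, let $Q_\varphi$ be the ECQ obtained by bracketing its atoms and relativizing its quantifiers to $[\mathsf{Pos}(x)]$. Then $\varphi$ is satisfiable iff $\mu Z.(Q_\varphi\vee\langle-\rangle Z)$ holds in $A_0$. $\square$

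The proof also gives a semantic version of the result. A KAB is *run-bounded* if there is a bound on the number of terms that occur in the active domains along any one run.

**Theorem 13** *There is an algorithm that solves the verification problem for every KAB that satisfies (C3) and (C4) and is $(D,W)$-bounded for some $D$ and $W$, without being given these numbers. This class includes all loss-acyclic KABs and, taking no symbol as stamped, all run-bounded KABs.*

*Proof.* For $D=W=1,2,\dots$, construct the automata of Lemma 11, which does not assume boundedness. The names for $\mathcal N_n(D,W)$ form a regular subset of all names. So we can test whether, for every valid $w$, each element of $\mathsf{Act}_w$ is $\varepsilon_w$-equivalent to a term of $\mathcal N_{|w|}(D,W)$.

If $\mathcal K$ is $(D,W)$-bounded, every valid word describes a small state by Lemma 8, and the test succeeds. Otherwise, take a shortest run to a state that is not small. Lemma 8 applies to each of its steps, so a valid word describes that state, and the test fails. When the test first succeeds, we apply Lemma 12.

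Loss-acyclic KABs belong to the class by Lemma 6. Without stamped symbols, (C3) and (C4) hold trivially. Moreover, the arguments of an active term that is not a base term are themselves active. So if runs contain at most $b$ terms, the KAB is $(b,1)$-bounded. $\square$

## 7. The Complexity of Weakly Acyclic KABs

For weakly acyclic KABs the complexity is elementary, and we can determine it exactly. Recall that $a$ bounds the arity of the function symbols of $\Gamma$, and that $r$ is now the largest number of special edges on any path.

**Theorem 14** *Verification of $\mu\mathcal L_A$ properties over weakly acyclic KABs is 3EXPTIME-complete. If $a$ and $r$ are bounded by constants, it is EXPTIME-complete. Both lower bounds hold for a fixed formula, an empty TBox and no equality assertions, and the second holds for fixed $\Gamma$ and $\Pi$.*

*Proof.* For the upper bounds, note that all terms are pure. By Lemmas 6 and 7, every active term is equivalent to a member of $\mathbb B$, and each $\approx_A$ is a mode. Here $\mathbb B$ consists of terms of depth at most $r+3$ over the base terms, so

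$$|\mathbb B|\le|\mathcal K|^{(a+2)^{r+3}}.$$

Summarize a state $A$ by the restriction of $\approx_A$ to $\mathbb B$ and the relations that $\mathrm{db}(A)$ induces on $\mathbb B$, including $\mathsf{Act}$. There are $2^{\mathrm{poly}(|\mathcal K|,|\mathbb B|)}$ summaries. A summary determines the summaries of the successors, which can be computed by evaluating the process and the rules, closing under congruence and functionality, and checking $\mathrm{cons}_T$.

Evaluate $\Phi$ on this finite system by fixpoint iteration, with variables ranging over the active members of $\mathbb B$. This is correct by the induction in Lemma 12, with a summary and values for $x_1,\dots,x_i$ in place of a profile. The total time is $2^{\mathrm{poly}(|\mathcal K|,|\Phi|,|\mathbb B|)}$. This is triply exponential in general, and singly exponential for bounded $a$ and $r$.

For the lower bounds, we use the fact that alternating polynomial space equals EXPTIME and alternating doubly exponential space equals 3EXPTIME (Chandra, Kozen, & Stockmeyer, 1981). Consider an alternating machine with an existential initial state $q_0$. It accepts at universal configurations without successors. Pad its input with blanks to length $\ell\geq2$, and suppose that it stays within the first $\ell^{2^n}$ cells.

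The ABox $A_0$ describes a tape of $\ell$ cells that holds the padded input. It uses concepts $\mathsf{Cell}_0$, $\mathsf{First}_0$ and $\mathsf{Last}_0$, a role $\mathsf{next}_0$, concepts $\mathsf{Sym}_{0,s}$ for the tape symbols $s$, and a concept $\mathsf{Hd}_{0,q_0}$ for the head. One action is enabled while some $\mathsf{Cell}_j$ with $j<n$ is nonempty. It copies nothing, and has the following effects for all $j<n$:

$$\begin{aligned}
[\mathsf{Cell}_j(x)\wedge\mathsf{Cell}_j(y)]&\rightsquigarrow\{\mathsf{Cell}_{j+1}(f(x,y))\}\\
[\mathsf{First}_j(x)]&\rightsquigarrow\{\mathsf{First}_{j+1}(f(x,x))\}\\
[\mathsf{Last}_j(x)]&\rightsquigarrow\{\mathsf{Last}_{j+1}(f(x,x))\}\\
[\mathsf{Cell}_j(x)\wedge\mathsf{next}_j(y,y')]&\rightsquigarrow\{\mathsf{next}_{j+1}(f(x,y),f(x,y'))\}\\
[\mathsf{next}_j(x,x')\wedge\mathsf{Last}_j(y)\wedge\mathsf{First}_j(y')]&\rightsquigarrow\{\mathsf{next}_{j+1}(f(x,y),f(x',y'))\}\\
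[\mathsf{First}_j(x)\wedge\mathsf{Sym}_{j,s}(y)]&\rightsquigarrow\{\mathsf{Sym}_{j+1,s}(f(x,y))\}\quad\text{for all }s\\
[\mathsf{First}_j(x)\wedge\mathsf{Hd}_{j,q_0}(y)]&\rightsquigarrow\{\mathsf{Hd}_{j+1,q_0}(f(x,y))\}\\
[\mathsf{next}_j(x',x)\wedge\mathsf{Cell}_j(y)]&\rightsquigarrow\{\mathsf{Sym}_{j+1,\mathrm{blank}}(f(x,y))\}.
\end{aligned}$$

Each execution orders the pairs of cells lexicographically, keeps the old tape as a prefix, and fills the rest with blanks. After $n$ executions, the state is the initial configuration on $\ell^{2^n}$ cells.

We now omit the index $n$. A transition from state $q$ and symbol $s$ to $q'$ and $s'$, moving right, is an action enabled by $[\exists x.\mathsf{Hd}_q(x)\wedge\mathsf{Sym}_s(x)]$. It copies $\mathsf{next}$ and has the effects

$$\begin{aligned}
[\mathsf{Sym}_{s''}(x)]\wedge\neg[\mathsf{Hd}_q(x)]&\rightsquigarrow\{\mathsf{Sym}_{s''}(x)\}\quad\text{for all }s'',\\
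[\mathsf{Hd}_q(x)\wedge\mathsf{next}(x,y)]&\rightsquigarrow\{\mathsf{Sym}_{s'}(x),\mathsf{Hd}_{q'}(y)\}.
\end{aligned}$$

The last head also contains $\mathsf{Univ}(y)$ if $q'$ is universal. Left moves are symmetric.

Special edges lead from index $j$ to index $j+1$, and no edge leads to a smaller index. So the KAB is weakly acyclic. Writing $Q$ for $[\exists x.\mathsf{Univ}(x)]$, the machine accepts iff $A_0$ satisfies

$$\mu Z.\big((\neg Q\wedge\langle-\rangle Z)\vee(Q\wedge[-]Z)\big).$$

Taking $\ell$ and $n$ polynomial in the input length gives 3EXPTIME-hardness. Taking $n=0$ and $\ell$ polynomial gives EXPTIME-hardness. In that case there are no function symbols, and $\Gamma$ and $\Pi$ depend only on the machine. $\square$

By the time hierarchy theorem, the bound "EXPTIME in the size of the KAB" in Theorem 7 of Bagheri Hariri et al. (2013a) cannot hold literally. The proof of their Lemma 14 treats the quantities corresponding to $a$ and $r$ as constants. Their bound is thus a bound in the size of the initial ABox, which is also how their conclusions describe it.

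## 8. Related Work

### 8.1 Bounded Runs and Bounded States

Run-boundedness comes from Bagheri Hariri, Calvanese, De Giacomo, Deutsch, and Montali (2013b). It underlies the decidability results for KABs with repairs and with Golog programs (Calvanese et al., 2013; Calvanese, Montali, & Santoso, 2015). These papers evaluate service calls to values instead of keeping function terms. Theorem 13 subsumes run-boundedness in the original term semantics. We make no claim about those variants.

For generic systems, a bound on each state suffices (Belardinelli, Lomuscio, & Patrizi, 2012; Calvanese, De Giacomo, Montali, & Patrizi, 2018). This condition is incomparable with ours. It lets actions select arbitrary objects, but it excludes Example 1. With function terms, bounding the number of concept and role assertions in a state is not enough, as the case (C1) of Theorem 2 shows. Recomputation of old terms is a known source of undecidability for uninterpreted programs (Mathur, Madhusudan, & Viswanathan, 2019), and time stamps are our way of controlling it.

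### 8.2 Unbounded Databases

Abdulla, Aiswarya, Atig, Montali, and Rezine (2016) verify linear-time properties over those runs that modify only recent elements. Calvanese, Ghilardi, Gianola, Montali, and Rivkin (2018) decide safety for classes of array-based systems. Our result concerns branching-time properties with quantification across states, over all runs, with actions that may update and duplicate all stored objects at once. On the other hand, those models can select individual unbounded objects, which (C3c) forbids.

### 8.3 Restrictions on Rules and Effects

The closest predecessor of (C4) is the work of Zarrieß and Claßen (2016) on acyclic and flat action theories. They restrict dependencies between fluents in order to verify Golog programs with non-local effects over a two-variable logic. That setting has no creation of terms and no growing congruence.

Affected positions are due to Calì, Gottlob, and Kifer (2013). The idea that joins are harmless when their variables are retained comes from the sticky and weakly sticky rules of Calì, Gottlob, and Pieris (2012). Building a doubly exponential order by repeated pairing, as in Theorem 14, is a standard device for weakly acyclic rules, also used by those authors.

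### 8.4 Automata Techniques

Regular families are a form of automatic structure (Khoussainov & Nerode, 1995; Blumensath & Grädel, 2000). Automata that read action histories have been used in epistemic planning by Aucher, Maubert, and Pinchinat (2014) and by Douéneau-Tabot, Pinchinat, and Schwarzentruber (2018). Neyrand and Pinchinat (2022) use automatic structures to decide first-order epistemic planning with quantifier-free postconditions over a fixed domain, and show that quantifiers lead to undecidability. The nested subset construction in Lemma 12 is in the spirit of van der Meyden and Shilov (1999).

Our proof adds the naming of recursively created terms, the treatment of a congruence that changes along the run, the loss graph, and the evaluation of fixpoints with quantification across states.

## 9. Conclusions

Decidable verification of KABs does not require a bound on the number of objects. Under the restrictions on stamps, pairing, equality and parameters, it suffices that no recursion loses an unbounded value on which it joins. The resulting class contains the weakly acyclic KABs and supports all of $\mu\mathcal L_A$. The price is TOWER-completeness, against 3EXPTIME-completeness for the weakly acyclic case.

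Theorem 2 shows that our conditions cannot be dropped, but not that they cannot be weakened. It remains open which limited ways of selecting or merging stamped objects preserve decidability. It also remains open which fragments of the logic have elementary complexity over loss-acyclic KABs.
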